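# On the Critical Number of Randomized Parameters in Domain Randomized LQR Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization replaces a worst-case cost by an average over sampled systems. An unstable loop has infinite quadratic cost, so one expects the minimizer of the average to stabilize every system in the domain. We ask how many parameters can be randomized before this fails, when the sampling distribution may be chosen freely. For the linear-quadratic regulator the answer is four. With at most four parameters, it suffices to sample from a slightly larger set and clip to the domain. For every smooth family of systems and almost every discount factor with finite optimal cost, all minimizers then stabilize the whole domain. No bound on heterogeneity is needed. With five parameters, there is an open set of robustly stabilizable families for which no distribution works: the problem has no solution, and every feasible $\varepsilon$-suboptimal controller has stability margin $O(\varepsilon)$. For the $q$-th moment of the cost, the threshold is $2q+2$.

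## I. Introduction

In domain randomization (DR), a single controller is trained on systems drawn at random from a simulator [1]. Nguyen-Le and Matni [2] study the linear-quadratic version, DR-LQR, which minimizes the expected cost over the gains that stabilize every system in the domain. This feasible set is open. An optimal controller therefore exists only if the expected cost keeps the optimizer away from the stability boundary.

For one system, the cost diverges at that boundary. For a continuum of systems, the first to lose stability typically has probability zero, and its neighbors may be too rare to matter. One can respond by sampling fragile systems more often. We determine when such a repair is possible.

### A. Related Work: Domain Randomized LQR

Global convergence of policy gradient is known for the sample-average cost [3], for its extension to policies with memory [4], and for minibatched stochastic gradient descent (SGD) on the expected cost [2]. Cui and Braatz [5] analyze a polynomial chaos surrogate. These results all assume a domain of small diameter. In particular, the coercivity argument of [2, §III-A] controls only $\|K\|\to\infty$, and the diameter bound is what keeps the stability boundary at a distance. Our counterexamples lie outside that bound.

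Pasdar and Adib Yaghmaie [6] preserve stability of finitely many sampled systems. Modares [7] enforces stability on the whole domain by a certificate, and reports an example in which the unconstrained minimizer violates it.

Averaged $H_2$ costs go back at least to Hagood [8], who used a bounded average as a guarantee of stability. A finite average always gives stability of almost every system. Theorem 1(a) determines when it gives stability of all of them.

### B. Related Work: Boundary Optima of Integral Costs

A dimension threshold is known in multidimensional rational covariance extension. There the convex dual problem has an interior optimum in dimensions one and two, but not always beyond [9], and raising an exponent in the objective restores interior optima [10]. Our integrability criterion and our use of higher moments follow that pattern. Here the problem is nonconvex and the measure is a design variable.

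We also use Struwe's monotonicity trick [11] and a nearest-point projection argument of the kind introduced by Dudley [12]. We know of no earlier obstruction that holds for all sampling distributions at once.

### C. Main Contributions

- **Characterization of good samplers:** We give a necessary and sufficient condition for a distribution to produce robustly stabilizing minimizers for every family at almost every discount factor (Theorem 1). Uniform sampling meets it for up to two parameters on a box and three on a ball. Clipping meets it for up to four.
- **Impossibility from five parameters:** We construct an open set of single-input families on which every distribution fails, even one designed with full knowledge of the family (Theorem 2). This includes every fixed finite sample.

## II. Problem Description

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with $u_t=-Kx_t$. As in [2], the noise covariance satisfies $\Sigma_w\succeq I$, and the stage cost is a quadratic form in $(x_t,u_t)$ with matrix $\mathcal Q\succeq I$. Write $\theta=[A,B]$, $A_K=A-BK$ and $Q_K=[I,-K^\top]\mathcal Q[I,-K^\top]^\top$. The long-run average cost is

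$$
J(K,\theta)=\sum_{j\ge0}\tau_j,\qquad \tau_j=\operatorname{tr}\big(Q_KA_K^j\Sigma_wA_K^{j\top}\big)\ge\rho(A_K)^{2j}, \tag{1}
$$

where $\rho$ is the spectral radius. It is finite exactly when $\rho(A_K)<1$, and $J\ge\tau_0\ge\|K\|_F^2$.

The $d$ randomized parameters $\xi$ range over a compact convex set $\Xi\subset\mathbb R^d$ with nonempty interior. A *family* is a map $\xi\mapsto\theta(\xi)$ that is $C^2$ on a neighborhood of $\Xi$, together with $\mathcal Q$ and $\Sigma_w$. Its domain is $\Theta=\theta(\Xi)$. Affine families give the convex domains of [2], while physical parameters such as lengths and masses usually enter nonlinearly. A *sampler* is any Borel probability distribution $p$ on $\Xi$.

Define the stability margin and the feasible set by

$$
\operatorname{mar}(K)=1-\max_{\theta\in\Theta}\rho(A_K),\qquad \mathcal K_\Theta=\{K:\operatorname{mar}(K)>0\}.
$$

Fix a real $q\ge1$. We study

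$$
\underset{K\in\mathcal K_\Theta}{\text{minimize}}\quad J_{DR}(K):=\mathbb E\big[J(K,\theta(\xi))^q\big]. \tag{DR-LQR}
$$

The problem of [2] is the case $q=1$.

As in discount annealing [2], [3], a discount factor $\gamma>0$ replaces $\theta$ by $\gamma\theta$. Write $J_{DR}(K,\gamma)$ for the resulting cost, and $V(\gamma)$ for its infimum over *all* gains. By (1) and Fatou's lemma, $J_{DR}(\cdot,\gamma)$ is lower semicontinuous with compact sublevel sets. Hence $V(\gamma)$ is attained whenever it is finite.

We call the problem *well posed at* $\gamma$ if $V(\gamma)<\infty$ and all these minimizers lie in $\mathcal K_{\gamma\Theta}$. In that case (DR-LQR) has a solution and its constraint can be dropped. We call $J_{DR}$ *coercive* if it is infinite outside $\mathcal K_\Theta$, so that all its sublevel sets are compact subsets of $\mathcal K_\Theta$.

Section III proves the positive result and Section IV the negative one. Proofs not given there are in the appendix.

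## III. Well-Posedness Analysis for Few Parameters

### A. Protective Samplers

For $y\in\mathbb R^d$, let $\xi_0=\operatorname{proj}(y)$ be the nearest point of $\Xi$, and put

$$
g_y(\xi)=|\xi-y|^2-|\xi_0-y|^2=|\xi-\xi_0|^2+2\langle\xi_0-y,\xi-\xi_0\rangle. \tag{2}
$$

Both terms on the right are nonnegative on $\Xi$. Call $p$ *$\alpha$-protective* if

$$
\mathbb E[g_y(\xi)^{-\alpha}]=\infty\quad\text{for every }y\in\mathbb R^d.
$$

Taking $y\in\Xi$ shows that such a sampler has full support.

Call $p$ *clipped* if $\xi=\operatorname{proj}(Y)$, where $Y$ has a density bounded below by a positive constant on a neighborhood of $\Xi$. On a box, this is coordinatewise clipping.

**Proposition 1 (Protective Samplers).** Let $\alpha>0$.

1. The uniform distribution on a polytope is $\alpha$-protective if and only if $d\le\alpha$.
2. The uniform distribution on a ball is $\alpha$-protective if and only if $d\le2\alpha-1$.
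3. If $d\le2\alpha$, every clipped sampler is $\alpha$-protective.
4. If $d>2\alpha$, no sampler is $\alpha$-protective.

*Proof.* If $\Pr(g_y\le t)\ge ct^\beta$ for small $t$, then $\mathbb E g_y^{-\alpha}=\infty$ for $\alpha\ge\beta$. If $\Pr(g_y\le t)\le Ct^\beta$, the expectation is finite for $\alpha<\beta$.

(1) We always have $g_y\le C|\xi-\xi_0|$. A reverse bound holds when $\xi_0$ is a vertex and $y-\xi_0$ is interior to its normal cone. The relevant exponent is thus $\beta=d$.

(2) Take the unit ball. For $y\in\Xi$, we have $\Pr(g_y\le t)\ge ct^{d/2}$. For $y\notin\Xi$, the function $g_y$ is comparable to $1-\langle\xi,\xi_0\rangle$, and a cap of height $t$ has volume of order $t^{(d+1)/2}$.

(3) Moving $y$ part of the way toward $\xi_0$ changes $g_y$ by a bounded factor. We may therefore assume that the density of $Y$ is bounded below near $y$. If $|Y-y|\le\varepsilon$, then $|\xi-\xi_0|\le\varepsilon$ because the projection is nonexpansive. Hence

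$$
g_y(\xi)=\big(|\xi-Y|^2-|\xi_0-Y|^2\big)+2\langle\xi-\xi_0,Y-y\rangle\le2\varepsilon^2.
$$

This gives $\Pr(g_y\le t)\ge ct^{d/2}$.

(4) By Fubini's theorem, $\int_\Xi\mathbb E|\xi-y|^{-2\alpha}\,dy<\infty$. ∎

### B. Marginal Stability Spreads to Nearby Systems

The next lemma needs no assumption on the multiplicity of eigenvalues.

**Lemma 1 (Contact Bound).** Fix $K$ and write $\rho(\xi)=\rho(A(\xi)-B(\xi)K)$. If $\max_\Xi\rho=1$, there are $y$ and $C$ such that $1-\rho^2\le Cg_y$ on $\Xi$.

Consequently, if $p$ is $\alpha$-protective, $\rho<1$ almost surely, and $\mathbb E(1-\rho^2)^{-\alpha}<\infty$, then $K\in\mathcal K_\Theta$.

*Proof.* Let $\rho(\xi_0)=1$. For $\xi$ near $\xi_0$, let $P(\xi)$ be the Riesz projection for the eigenvalues that lie on the unit circle at $\xi_0$. Their product is $\det(A_KP+I-P)$. This is a real $C^2$ function, and its modulus is at most $\rho$ on $\Xi$ because $\rho\le1$. Thus $f=1-\det(A_KP+I-P)^2$ satisfies

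$$
f(\xi_0)=0,\qquad 0\le1-\rho^2\le f\quad\text{on }\Xi\text{ near }\xi_0.
$$

Convexity of $\Xi$ gives $\langle\nabla f(\xi_0),\xi-\xi_0\rangle\ge0$ on $\Xi$. By Taylor's theorem,

$$
1-\rho(\xi)^2\le\langle\nabla f(\xi_0),\xi-\xi_0\rangle+C|\xi-\xi_0|^2
$$

near $\xi_0$, and on all of $\Xi$ after enlarging $C$. The point $y=\xi_0-\nabla f(\xi_0)/(2C)$ projects to $\xi_0$, so the right side equals $Cg_y$.

For the consequence, full support and continuity give $\max_\Xi\rho\le1$. Equality would force $\mathbb E(1-\rho^2)^{-\alpha}=\infty$. ∎

### C. Minimizers Have One Extra Moment

By (1), a finite cost controls the $q$-th moment of $(1-\rho^2)^{-1}$. Optimality usually controls one more.

**Lemma 2 (Extra Moment).** Suppose $V$ is finite and differentiable at $\gamma$, and $K$ minimizes $J_{DR}(\cdot,\gamma)$. With $\rho=\rho(\gamma A_K)$,

$$
\mathbb E(1-\rho^2)^{-q-1}\le V(\gamma)+\frac{\gamma V'(\gamma)}{2q}.
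$$

*Proof.* Almost surely $\rho<1$, so $J=\sum_j\gamma^{2j}\tau_j$ is differentiable in $\gamma$. It is also nondecreasing in $\gamma$. For $\gamma'<\gamma$,

$$
J_{DR}(K,\gamma)-J_{DR}(K,\gamma')\le V(\gamma)-V(\gamma').
$$

Dividing by $\gamma-\gamma'$ and applying Fatou's lemma gives $q\,\mathbb E[J^{q-1}\partial_\gamma J]\le V'(\gamma)$. By (1),

$$
J\ge\frac1{1-\rho^2},\qquad J+\frac\gamma2\partial_\gamma J=\sum_j(j+1)\gamma^{2j}\tau_j\ge\frac1{(1-\rho^2)^2}.
$$

Multiply the second inequality by the $(q-1)$-th power of the first, and take expectations. ∎

### D. Existence of Robustly Stabilizing Optima

**Theorem 1 (Characterization of Samplers).** Let $p$ be a sampler on $\Xi$.

**(a)** The cost $J_{DR}$ is coercive for every family if and only if $p$ is $q$-protective.

**(b)** Every family is well posed at almost every $\gamma$ with $V(\gamma)<\infty$ if and only if $p$ is $(q+1)$-protective.

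In particular, clipped samplers have the property in (b) whenever $d\le2q+2$.

*Proof.* Sufficiency in (a) follows from (1) and Lemma 1. For (b), the function $V$ is nondecreasing, hence differentiable at almost every point where it is finite. At such a point, Lemma 2 applies to every minimizer. Lemma 1, applied to the family $\gamma\theta$, then places that minimizer in $\mathcal K_{\gamma\Theta}$. Necessity is shown by scalar systems in Appendix A. ∎

For the expected cost ($q=1$), the exact ranges are as follows.

| Sampler | Always coercive | Always well posed at almost every $\gamma$ with $V(\gamma)<\infty$ |
|---|---|---|
| Uniform on a polytope | $d=1$ | $d\le2$ |
| Uniform on a ball | $d=1$ | $d\le3$ |
| Clipped | $d\le2$ | $d\le4$ |

Well-posedness carries over to approximate solutions and to fixed samples (Appendix B).

**Corollary 1 (Approximate and Sampled Optima).** Suppose the problem is well posed at $\gamma$, and measure margins on $\gamma\Theta$.

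1. There is $\varepsilon_0>0$ such that every $\varepsilon_0$-suboptimal gain has margin at least $\varepsilon_0$.
2. Let $\hat K_M$ minimize the average of $J^q$ over the first $M$ of a sequence of independent samples. Almost surely, $\hat K_M\in\mathcal K_{\gamma\Theta}$ for all large $M$, and $J_{DR}(\hat K_M,\gamma)\to V(\gamma)$.

**Remark 1 (Exceptional Discounts).** Let $q=1$. For $d=3,4$, the words "almost every" cannot be removed. Choose $y$ with $\mathbb Eg_y^{-1}<\infty$, and take $A=1-g_y/\max_\Xi g_y$ and $B=0$. Then $V(1)<\infty$ but $\mathcal K_\Theta$ is empty.

For $d\le 4$, however, there are only finitely many exceptions if $\Xi$ and $\theta$ are semialgebraic and $p$ clips the uniform distribution on a larger box. In that case $J_{DR}(K,\gamma)$ is proportional to the volume of a fiber of a semialgebraic family. By [13], the set where this volume is finite is globally subanalytic, and on that set the volume is a polynomial in globally subanalytic functions and their logarithms. So $V$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [14], and is differentiable off a finite set.

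## IV. Impossibility Analysis for Many Parameters

For $d>2q+2$, Theorem 1 shows that each sampler fails on some family. We now construct a family on which every sampler fails.

The mechanism appears in the model cost

$$
s+\mu|y|^2+\frac{\delta}{s+|\eta-y|^2}.
$$

Here $\eta\in\mathbb R^d$ is the sampled parameter. The gain determines a margin $s>0$ and the location $y$ of the least stable system. For $d\ge5$, the last term is superharmonic in $y$, with Laplacian at most a negative multiple of the modulus of its $s$-derivative. A small random change of $y$ therefore pays for a decrease of $s$, simultaneously for every $\eta$. Our task is to realize this in an LQR problem while controlling all the other entries of the gain.

Throughout, set

$$
\sigma=d-2q-2>0,\qquad \nu=1+\frac{\sigma}{4d},\qquad m=2d+1,\qquad n=2m.
$$

### A. Construction of the Systems

Identify $\kappa\in\mathbb R^n$ with the polynomial $\kappa(\zeta)=\sum_{j=1}^n\kappa_j\zeta^j$. For $\|\kappa\|_1<1$, define

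$$
h(\kappa)=\Big\|\frac{1+\zeta^m+\zeta^{2m}}{1+\kappa(\zeta)}\Big\|^2-1,
$$

using the normalized $L^2$ norm on the unit circle. Introduce the linear forms

$$
t=-4\kappa_m-2\kappa_{2m},\qquad y_j=(\kappa_j-\kappa_{m-j})/\sqrt2\quad(1\le j\le d).
$$

**Lemma 3 (Delay-Line Cost).** The forms $(t,y)$ extend to linear coordinates $(t,y,\omega)$ on $\mathbb R^n$ in which

$$
h=2+t-|y|^2+Q_+(t,\omega)+O(|\kappa|^3), \tag{3}
$$

with $Q_+$ a positive definite quadratic form. Hence there is $r\in(0,1/(2n))$ such that $h(\kappa)>2$ whenever $0<\|\kappa\|_\infty\le r$ and $t\ge\nu|y|^2$.

Fix this $r$. Let $Z$ be the shift matrix, with $Ze_j=e_{j+1}$ and $Ze_n=0$. Put

$$
F_\kappa=Z-e_1\kappa^\top,\qquad D(\kappa)=1+\mathbf 1^\top\kappa,\qquad \bar\kappa=\tfrac r4(e_{2m}-e_m).
$$

Then $D(\bar\kappa)=1$, $t(\bar\kappa)=r/2$ and $y(\bar\kappa)=0$.

For $\pi=(a,b,v)\in\mathbb R\times\mathbb R\times\mathbb R^n$ and small $\delta>0$, let $\theta_\delta(\pi)$ be the single-input system with state $(z,x)\in\mathbb R^n\times\mathbb R$ and dynamics

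$$
z^+=Zz+e_1u+(I-F_{\bar\kappa})v\,x,\qquad x^+=(1-\delta a)x+\delta b\,(u+\bar\kappa^\top z). \tag{4}
$$

It is affine in $\pi$. The noise covariance is $e_1e_1^\top+\delta^2I$, and the stage cost is

$$
(u+z_m+z_{2m})^2+x^2+\delta^2(|z|^2+u^2).
$$

Multiplying both by $\delta^{-2}$ gives $\Sigma_w,\mathcal Q\succeq I$ and only rescales $J$, so we work with the unscaled versions. Gains are written $K=(\kappa,k)$, with $u=-\kappa^\top z-kx$.

**Lemma 4 (Cost Decomposition).** Consider the systems $\theta_\delta(\pi)+\delta^2E$, with $\pi$ in a compact set and $\|E\|\le1$. The function $G=\det(I-A_K)/\delta$ is polynomial in $(\delta,K,\pi,E)$ and affine in $K$. At $\delta=0$ it equals

$$
G_0(K,\pi)=aD(\kappa)+b\big(k+(\kappa-\bar\kappa)^\top v\big). \tag{5}
$$

For small $\delta>0$ and $\|K\|_\infty\le2r$, the loop is stable if and only if $G>0$, and then

$$
J=H+\delta N/G. \tag{6}
$$

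The functions $H$ and $N$ are smooth in $(\delta,K,\pi,E)$, including at $\delta=0$ and across $G=0$. Moreover, $N$ is bounded below by a positive constant, and $H=h(\kappa)$ at $\delta=0$.

Formula (5) lets us prescribe stability constraints. Let $\Psi$ consist of the affine functions

$$
\psi_\eta(\kappa)=t-2\nu\,\eta^\top y+\nu|\eta|^2\quad(|\eta|\le2),\qquad r\pm\kappa_j\quad(1\le j\le n).
$$

For $\psi\in\Psi$, put $a_\psi=\psi(\bar\kappa)>0$ and $v_\psi=\nabla\psi-a_\psi\mathbf 1$. Then $(\kappa-\bar\kappa)^\top v_\psi=\psi-a_\psi D$, so

$$
G_0\big(K,(a_\psi,\pm1,\pm v_\psi)\big)=\psi\pm k,\qquad G_0\big(K,(a_\psi,\pm1,\mp v_\psi)\big)=2a_\psi D-\psi\pm k. \tag{7}
$$

The second function is at least $r/2$ at $K=0$. Define the compact convex set

$$
\mathcal P=\big\{(a,b,v):|b|\le1,\ (a,v)\in\operatorname{conv}\{(a_\psi,\pm v_\psi):\psi\in\Psi\}\big\}.
$$

It contains $\pi_0=(r/2,0,0)$.

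Next define a smooth map $\pi:\Xi\to\mathcal P$. Choose $4n+2$ disjoint balls in the interior of $\Xi$, each with a rescaled coordinate $\eta$, $|\eta|\le2$. Let $\chi(\eta)\in[0,1]$ be a smooth cutoff that equals $1$ for $|\eta|\le1$ and vanishes near $|\eta|=2$. Set $\pi=\pi_0$ outside the balls. Inside them, set

$$
\pi=\chi\cdot(a_\psi,\pm1,\pm v_\psi)+(1-\chi)\pi_0.
$$

The first two balls use $\psi=\psi_\eta$, one with each sign. The others use the $2n$ functions $r\pm\kappa_j$, each with both signs. Inside any ball,

$$
G_0(0,\pi)=\chi^2\psi(0)+\chi(1-\chi)a_\psi+(1-\chi)r/2. \tag{8}
$$

Thus $G_0(0,\pi(\xi))>0$ except at the centers of the first two balls.

We treat two kinds of domain together:

- **Type I:** $\Theta$ is the image of $\xi\mapsto\theta_\delta(\pi(\xi))+\delta^2E(\xi)$, where $\|E\|_{C^2}\le1$.
- **Type II:** $\Theta$ is the convex set $\gamma\theta_\delta(\mathcal P)$, where $|\gamma-1|\le\delta^3$.

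For small $\delta$, a type II domain is covered by Lemma 4 and contains the type I family $\gamma\theta_\delta(\pi(\xi))$. All constants below are uniform in $\delta$, $E$ and $\gamma$.

In either case, the first two balls supply the *wall functions*

$$
G_\pm(K,\eta)=t-\nu|y|^2\pm k+\nu|\eta-y|^2+O(\delta),\qquad|\eta|\le1. \tag{9}
$$

The error is $O(\delta)$ in $C^2$ on bounded sets of $(K,\eta)$.

Call an affine function of $K$ *slack* if its coefficients are at most $C_0$ in modulus and its value at $0$ is at least $c_0$. For suitable constants $c_0,C_0>0$:

> **(W)** For every $\theta\in\Theta$, the function $G(\cdot,\theta)$ is a convex combination of wall functions and slack functions.

For type I, this follows from (8) and compactness. For type II, note that $b$ occurs only in the last row of $I-A_K$, and $(a,v)$ only in the last column. So $G$ is affine in each of them separately. It is therefore a convex combination of its values at the points appearing in (7), each of which gives a wall or slack function.

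### B. Near-Optimal Gains Are Close to Zero

**Lemma 5 (Localization).** For small $\delta$, some $K_\delta\in\mathcal K_\Theta$ satisfies $\max_\Theta J(K_\delta,\theta)\le2+O(\sqrt\delta)$. For each closed ball $U$ centered at $0$, there is $c_U>0$ such that, for small $\delta$,

$$
J(K,\theta)\ge2+c_U\qquad\text{for all }\theta\in\Theta,\ K\in\mathcal K_\Theta\setminus\operatorname{int}U.
$$

*Proof.* Take $K_\delta=(\sqrt\delta\,\bar\kappa,0)$. At this gain, wall functions are at least $r\sqrt\delta/2-O(\delta)$, and slack functions are at least $c_0-O(\sqrt\delta)$. The first claim follows from (W) and (6).

Now let $K\in\mathcal K_\Theta$ be arbitrary. Stability implies $\det(I-A_K)>0$, whatever the size of $K$. The centers of the last $4n$ balls give

$$
|\kappa_j|+|k|<r+O(\delta)(1+\|K\|_\infty)\quad\text{for all }j.
$$

Hence $\|K\|_\infty\le r+O(\delta)$, and in particular $|y|<1$. Taking $\eta=y$ in (9) gives $t\ge\nu|y|^2+|k|-O(\delta)$. Also, $J\ge h(\kappa)-O(\delta)$ by (6).

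If the second claim failed, a limit as $\delta\to0$ would give $K\ne0$ with $\|K\|_\infty\le r$, $t\ge\nu|y|^2+|k|$ and $h(\kappa)\le2$. Lemma 3 forces $\kappa=0$. Then $k=0$ as well, a contradiction. ∎

### C. A Differential Inequality Shared by All Systems

On a small fixed ball around $0$, define

$$
s_\pm(K)=\min_{|\eta|\le1}G_\pm(K,\eta).
$$

By (9) and the implicit function theorem, the minimizer $\eta_\pm(K)$ is unique and interior, and equals $y+O(\delta)$ in $C^1$. Since $\nabla s_\pm=\nabla_KG_\pm(K,\eta_\pm(K))$, it follows that

$$
s_\pm=t-\nu|y|^2\pm k+O(\delta)\quad\text{in }C^2.
$$

At $\delta=0$, the map $K\mapsto(s_+,s_-,y,\omega)$ is a diffeomorphism, with inverse given by

$$
t=\tfrac12(s_++s_-)+\nu|y|^2,\qquad k=\tfrac12(s_+-s_-).
$$

For small $\delta$ it is therefore a $C^2$ coordinate system on the ball, within $O(\delta)$ of the limiting one in $C^2$.

All derivatives in $K$ below refer to these coordinates. With $\Delta_y$ the Laplacian in $y$, define

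$$
\mathcal L=\Delta_y-\sigma(\partial_{s_+}+\partial_{s_-}),\qquad \mathcal Mf=\mathcal Lf+(q-1)\frac{|\nabla_yf|^2}{f}\quad(f>0).
$$

Then $\mathcal L(f^q)=qf^{q-1}\mathcal Mf$. The map $(w,f)\mapsto|w|^2/f$ is convex and positively homogeneous, so $\mathcal M$ is subadditive and positively homogeneous.

**Lemma 6 (Strict Supersolution).** There is a closed ball $U$ centered at $0$ such that, for small $\delta$, we have $\mathcal K_\Theta\cap U=\{K\in U:s_+>0,\ s_->0\}$, and on this set

$$
\mathcal L\big(J(\cdot,\theta)^q\big)\le-\sigma/4\qquad\text{for every }\theta\in\Theta.
$$

*Proof.* Choose $U$ so small that slack functions are at least $c_0/2$ on it. The description of $\mathcal K_\Theta\cap U$ follows from (W) and Lemma 4.

*The smooth term.* At $\delta=0$, equation (3) becomes

$$
h=2+\tfrac12(s_++s_-)+(\nu-1)|y|^2+Q_+(t,\omega)+O(|\kappa|^3).
$$

At the origin, $\nabla_yh=0$ and $\mathcal Mh=2d(\nu-1)-\sigma=-\sigma/2$. Shrinking $U$, and then taking $\delta$ small, gives $H\ge1$ and $\mathcal MH\le-\sigma/3$ on $U$.

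*The denominator.* We claim that on $\mathcal K_\Theta\cap U$, for every $\theta\in\Theta$,

$$
\frac{|\nabla_yG|^2}{G}\le C,\qquad \mathcal LG-(q+1)\frac{|\nabla_yG|^2}{G}\ge\sigma-CG. \tag{10}
$$

Both inequalities are preserved by convex combinations, and both hold for slack functions when $C$ is large. By (W), it remains to check wall functions.

Fix $K$. The function $K'\mapsto G_\pm(K',\eta_\pm(K))-s_\pm(K')$ is nonnegative and vanishes at $K$. Since $\nabla_ys_\pm=0$, the vector $\nabla_yG_\pm(K,\eta)$ vanishes at $\eta=\eta_\pm(K)$. By (9), its derivative in $\eta$ is $-2\nu I+O(\delta)$, while $\nabla_\eta^2G_\pm=2\nu I+O(\delta)$. Therefore

$$
|\nabla_yG_\pm|\le(2\nu+O(\delta))\,|\eta-\eta_\pm|,\qquad G_\pm\ge s_\pm+(\nu-O(\delta))\,|\eta-\eta_\pm|^2.
$$

As $s_\pm>0$, we obtain $|\nabla_yG_\pm|^2/G_\pm\le4\nu+O(\delta)$. Equation (9) also gives $\mathcal LG_\pm=2d\nu-\sigma+O(\delta)$. Thus

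$$
\mathcal LG_\pm-(q+1)\frac{|\nabla_yG_\pm|^2}{G_\pm}\ge2\nu(d-2q-2)-\sigma-O(\delta)=(2\nu-1)\sigma-O(\delta).
$$

Since $\nu>1$ and $\sigma>0$, this is at least $\sigma$ for small $\delta$. This proves (10).

*The singular term.* Direct differentiation gives

$$
\mathcal M\Big(\frac NG\Big)=-\frac N{G^2}\Big(\mathcal LG-(q+1)\frac{|\nabla_yG|^2}{G}\Big)-\frac{2q\,\nabla_yN\cdot\nabla_yG}{G^2}+\frac{\mathcal MN}{G}.
$$

By (10) and Lemma 4, this is at most $-cG^{-2}+C'(G^{-3/2}+G^{-1})$ for constants $c,C'>0$. That expression is bounded above on $G>0$ by a constant $C''$. Consequently,

$$
\mathcal MJ\le\mathcal MH+\delta\,\mathcal M(N/G)\le-\sigma/3+C''\delta\le-\sigma/4
$$

for small $\delta$. The lemma follows because $qJ^{q-1}\ge1$. ∎

### D. Failure of Every Sampler

**Theorem 2 (No Sampler Yields a Stability Margin).** Let $d>2q+2$, and let $\Xi\subset\mathbb R^d$ be any compact convex set with nonempty interior. For systems with $4d+3$ states and one input, there are $\mathcal Q,\Sigma_w\succeq I$, a constant $c>0$, and a nonempty $C^2$-open set of families with the following property. The set $\mathcal K_\Theta$ is nonempty, and **for every sampler $p$**,

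$$
J_{DR}(K)-\inf_{\mathcal K_\Theta}J_{DR}\ \ge\ c\,\operatorname{mar}(K)\qquad\text{for all }K\in\mathcal K_\Theta. \tag{11}
$$

There is also a compact convex domain $\Theta$, of dimension at most $4d+4$, such that the same conclusions hold for every distribution on $\gamma\Theta$ and every $\gamma$ near $1$.

*Proof.* Take $U$ from Lemma 6, and fix $\delta$ small enough for Lemmas 5 and 6. Type I families contain a $C^2$-open set, and type II gives the convex domain. So it suffices to prove (11) for these two types.

Fix any distribution on $\Theta$. Write $J^\star=\inf_{\mathcal K_\Theta}J_{DR}$ and $s=\min(s_+,s_-)$. By Lemma 5, $\mathcal K_\Theta$ is nonempty, and there is $c_1>0$, independent of the distribution, such that

$$
J_{DR}\ge J^\star+c_1\quad\text{on }\mathcal K_\Theta\setminus\operatorname{int}U. \tag{12}
$$

Choose $\beta\in(0,1/8]$ with $\beta s\le c_1$ on $U$, and put $\Phi=J_{DR}-\beta s$. We claim that $\Phi\ge J^\star$ on $\mathcal K_\Theta\cap U$.

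Suppose instead that $\{K\in\mathcal K_\Theta\cap U:\Phi\le J^\star-\varepsilon\}$ is nonempty for some $\varepsilon>0$. On this set $s\ge\varepsilon/\beta$, so the set is compact. Hence $\Phi$ attains its minimum over $\mathcal K_\Theta\cap U$ at some $\hat K$. By (12), $\hat K$ is interior to $U$.

Restrict to the slice through $\hat K$ on which $\omega$ and $s_+-s_-$ are constant. The operator $\mathcal L$ differentiates only along this slice, and there $s$ coincides with one of the coordinates $s_\pm$. At a minimum, first derivatives vanish and $\Delta_y\Phi\ge0$. So $\mathcal L\Phi(\hat K)\ge0$.

On the other hand, $\Theta$ is compact and $\hat K\in\mathcal K_\Theta$, so we may differentiate under the expectation. Lemma 6 gives

$$
\mathcal L\Phi(\hat K)\le-\sigma/4+\beta\sigma<0.
$$

This contradiction proves the claim.

For $K\in\mathcal K_\Theta\cap U$, the system attaining $s(K)$ has an eigenvalue $\lambda$ with $0<1-\lambda\le C\delta s(K)$, by (13) in Appendix D. Hence $\operatorname{mar}(K)\le s(K)$ for small $\delta$, and the claim gives (11) with constant $\beta$. Outside $U$, use (12) and $\operatorname{mar}\le1$. Thus $c=\min(\beta,c_1)$ works. ∎

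Since $\operatorname{mar}>0$ on $\mathcal K_\Theta$, inequality (11) has three consequences for these families.

- Problem (DR-LQR) has no solution, whichever sampler is used.
- Every feasible $\varepsilon$-suboptimal gain has margin at most $\varepsilon/c$. By (1), its worst-case cost is at least $c/(2\varepsilon)$. This applies to any such gain returned by minibatched SGD, for any hyperparameters.
- Empirical distributions are samplers. So for every finite sample, every minimizer of the sample-average cost fails to stabilize some system in the domain.

By openness, the examples include polynomial families and persist on an interval of discount factors. They therefore match Theorem 1(b) exactly at the threshold $2q+2$.

## V. Conclusions and Future Work

An expected LQR cost can be relied on to enforce robust stability for four randomized parameters, at almost every discount factor, and cannot be for five. Clipping attains this limit without any knowledge of the dynamics. For $d>4$, the same guarantee is recovered by clipping and minimizing the $q$-th moment with $q=d/2-1$, and no smaller $q\ge1$ suffices.

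Our five-parameter families are not affine, and the convex domain uses up to 24 parameters when $q=1$. The least dimension of a convex domain that defeats all samplers on an interval of discount factors thus lies between 5 and 24. Theorem 2 concerns a fixed distribution, so it leaves room for samplers that track the current gain. Finally, Theorem 1 establishes that good optima exist, and does not address global convergence to them.

## Appendix

### A. Necessity in Theorem 1

Let $y$ witness the failure of protectiveness, and put $g=g_y/(2\max_\Xi g_y)$. Then $0\le g\le1/2$ and $\min_\Xi g=0$. We use scalar systems with $B=\Sigma_w=1$.

(a) Suppose $\mathbb Eg^{-q}<\infty$. Take $A=1-g$ and $\mathcal Q=I$. The gain $0$ is not in $\mathcal K_\Theta$. However, $J(0,\theta)\le1/g$, so $J_{DR}(0)<\infty$.

(b) Suppose $\mathbb Eg^{-q-1}<\infty$. For $\varepsilon\in(0,1)$, take $A=1+2\varepsilon-g$ and $\mathcal Q=\operatorname{diag}(1,\varepsilon^{-2})$. Let $\gamma\in[1/(1+\varepsilon),1]$, and put $k_0=1+2\varepsilon-1/\gamma\in[\varepsilon,2\varepsilon]$.

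The closed-loop pole under a gain $k$ is $\lambda=1-\gamma(k-k_0+g)$. So $\mathcal K_{\gamma\Theta}$ is an open interval with left endpoint $k_0$. It contains $(k_0,k_0+1/2]$, where $\lambda\ge0$. On $\mathcal K_{\gamma\Theta}$,

$$
J_{DR}(k,\gamma)=(1+k^2/\varepsilon^2)^qf(k),\qquad f(k)=\mathbb E(1-\lambda^2)^{-q}\ge1.
$$

Whenever $\lambda\ge0$, we have $1-\lambda^2\ge g/2$. Hence there is $C$, independent of $\varepsilon$ and $\gamma$, such that $f\le C$ on $(k_0,k_0+1/2]$ and

$$
f'(k)=-2q\gamma\,\mathbb E\big[\lambda(1-\lambda^2)^{-q-1}\big]\ge-C\quad\text{on }\mathcal K_{\gamma\Theta}.
$$

Since $k\ge\varepsilon$, it follows that $\partial_k\log J_{DR}\ge q/k-C$. A minimizer in $\mathcal K_{\gamma\Theta}$ would therefore have $k\ge q/C$, and so cost at least $(q/(C\varepsilon))^{2q}$. But letting $k\downarrow k_0$ shows that the infimum is at most $5^qC$. For small $\varepsilon$, no minimizer exists in $\mathcal K_{\gamma\Theta}$ for any $\gamma$ in the stated interval. ∎

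### B. Proof of Corollary 1

(1) As $\varepsilon\downarrow0$, the compact sets $\{J_{DR}\le V+\varepsilon\}$ decrease to the set of minimizers. On that compact set, the continuous function $\operatorname{mar}$ exceeds some $\varepsilon_1>0$. So for small $\varepsilon$, the sublevel sets lie in the open set $\{\operatorname{mar}>\varepsilon_1\}$.

(2) We use Wald's argument [15]. Let $O$ be an open neighborhood of the minimizers, and let $K^\star$ be one of them. The sample cost of $K^\star$ tends to $V$ almost surely. So $\hat K_M$ eventually lies in $\mathcal B=\{\|K\|_F^{2q}\le V+1\}$.

By lower semicontinuity and monotone convergence, each point of $\mathcal B\setminus O$ has a compact neighborhood $W$ with $\mathbb E\inf_{K\in W}J^q>V$. Finitely many of these cover $\mathcal B\setminus O$. The strong law, applied to each, shows that eventually $\hat K_M\in O$. The claims follow because $\mathcal K_{\gamma\Theta}$ is open and $J_{DR}$ is continuous on it. ∎

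### C. Proof of Lemma 3

The nonzero Fourier coefficients of $|1+\zeta^m+\zeta^{2m}|^2$ are $W_0=3$, $W_{\pm m}=2$ and $W_{\pm2m}=1$. On the unit circle,

$$
|1+\kappa(\zeta)|^{-2}=1-2\operatorname{Re}\kappa(\zeta)+|\kappa(\zeta)|^2+2\operatorname{Re}\big(\kappa(\zeta)^2\big)+O(|\kappa|^3).
$$

Integrating gives

$$
h=2+t+\sum_{i,j}(W_{i-j}+2W_{i+j})\kappa_i\kappa_j+O(|\kappa|^3).
$$

The quadratic form splits according to the residues $\pm j$ modulo the odd number $m$. On $(\kappa_m,\kappa_{2m})$ its matrix is $\begin{bmatrix}5&2\\2&3\end{bmatrix}\succ0$.

For $1\le j\le d$, put $\mathbf a=(\kappa_j,\kappa_{m+j})$ and $\mathbf b=(\kappa_{m-j},\kappa_{2m-j})$. These entries contribute

$$
\mathbf a^\top T_1\mathbf a+\mathbf b^\top T_1\mathbf b+4\,\mathbf a^\top T_2\mathbf b,\qquad T_1=\begin{bmatrix}3&2\\2&3\end{bmatrix},\quad T_2=\begin{bmatrix}2&1\\1&0\end{bmatrix}.
$$

In the variables $(\mathbf a\pm\mathbf b)/\sqrt2$, this has diagonal blocks

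$$
T_1+2T_2=\begin{bmatrix}7&4\\4&3\end{bmatrix}\succ0,\qquad T_1-2T_2=\begin{bmatrix}-1&0\\0&3\end{bmatrix}.
$$

The one negative coordinate is $y_j$. The form $t$ depends only on the remaining coordinates, which proves (3).

If $t\ge\nu|y|^2$, then $h-2\ge(\nu-1)|y|^2+Q_+(t,\omega)-O(|\kappa|^3)$. This is positive for small $\kappa\ne0$. ∎

### D. Proof of Lemma 4

*The determinant.* For $E=0$,

$$
I-A_K=\begin{bmatrix}I-F_\kappa&e_1k-(I-F_{\bar\kappa})v\\ \delta b(\kappa-\bar\kappa)^\top&\delta(a+bk)\end{bmatrix}.
$$

The perturbation adds terms divisible by $\delta^2$. The last row remains divisible by $\delta$, so $G$ is a polynomial whose value at $\delta=0$ does not depend on $E$. It is affine in $K$ because $B$ has one column.

Put $f=k+(\kappa-\bar\kappa)^\top v$. Adding the first block column times $v$ to the last column turns that column into $(e_1f,\ \delta(a+bf))$. We have $\det(I-F_\kappa)=D$ and $(I-F_\kappa)\mathbf 1=De_1$. For $D\ne0$, the Schur complement formula gives

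$$
G_0=D\Big(a+bf-bf\,\frac{D-1}{D}\Big)=aD+bf.
$$

By continuity, (5) holds for all $K$.

*Stability.* Let $\|K\|_\infty\le2r$. Since $\|\kappa\|_1\le2nr<1$, the eigenvalues of the companion matrix $F_\kappa$ lie uniformly inside the unit disk.

At $\delta=0$, the matrix $A_K$ is block triangular with diagonal blocks $F_\kappa$ and $1$. For small $\delta$, it therefore has one simple real eigenvalue $\lambda$ near $1$, and its other eigenvalues $\lambda_1,\dots,\lambda_n$ stay uniformly inside the disk. Both $\lambda$ and $\Lambda=\prod_i(1-\lambda_i)>0$ are analytic in the data, and

$$
1-\lambda=\delta G/\Lambda. \tag{13}
$$

So for $\delta>0$, stability is equivalent to $G>0$.

*The cost.* Choose analytic right and left eigenvectors $\mathbf r,\mathbf l$ for $\lambda$, normalized by $\mathbf r_{n+1}=1$ and $\mathbf l^\top\mathbf r=1$. At $\delta=0$, we have $\mathbf l=e_{n+1}$. With $\Pi=\mathbf r\mathbf l^\top$,

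$$
A_K^j=\lambda^j\Pi+(A_K-\lambda\Pi)^j(I-\Pi).
$$

Substitute this into the series in (1). The terms that take $\lambda^j\Pi$ from both factors sum to

$$
\frac{(\mathbf r^\top Q_K\mathbf r)(\mathbf l^\top\Sigma_w\mathbf l)}{1-\lambda^2}=\frac{\delta N}{G},\qquad N=\frac{\Lambda\,(\mathbf r^\top Q_K\mathbf r)\big((\mathbf l_1/\delta)^2+|\mathbf l|^2\big)}{1+\lambda}.
$$

The quotient $\mathbf l_1/\delta$ is analytic because $\mathbf l_1$ vanishes at $\delta=0$. Also $\mathbf r^\top Q_K\mathbf r\ge1$, since the stage cost contains $x^2$. Hence $N$ is smooth and bounded below by a positive constant.

Let $H$ be the sum of the remaining terms. They form matrix geometric series with spectral radii uniformly below one, so $H$ is analytic regardless of the sign of $G$.

At $\delta=0$, we have $\Sigma_w=e_1e_1^\top$ and $\Pi e_1=0$. Therefore

$$
H=\sum_{j\ge0}\big((e_m+e_{2m}-\kappa)^\top F_\kappa^je_1\big)^2.
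$$

Since $\sum_j\zeta^{j+1}F_\kappa^je_1=(\zeta,\dots,\zeta^n)^\top/(1+\kappa(\zeta))$, Parseval's identity gives

$$
H=\Big\|\frac{1+\zeta^m+\zeta^{2m}}{1+\kappa(\zeta)}-1\Big\|^2=h(\kappa).
$$

The last equality holds because the fraction is analytic on the closed unit disk with constant term $1$. ∎
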